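\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{epigraph}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{When Is Public Fact-Finding Harmless to the Receiver?\\ A Short Proof of Whitmeyer's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take a finite communication game in which the message does not enter the receiver's payoff, and select her preferred equilibrium. Whitmeyer (2020) showed that \textit{ex ante} public information cannot hurt her if there are at most two states, or if she has at most two actions and
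\begin{enumerate}[i.]
\item There are at most three states, or
\item There are at most two messages, or
\item Talk is cheap.
\end{enumerate}
We give a short proof, which places an explicit affine function beneath her equilibrium value. It extends case i to any number of states, as long as one of the two actions is uniquely optimal in at most one of them. We also simplify all three accompanying counterexamples.
\end{abstract}

\noindent\textbf{\textit{JEL Classifications:}} C72; D82; D83

\newpage

\section{Introduction}\label{intro}
\setlength{\epigraphwidth}{2.6in}
\epigraph{Our life is frittered away by detail.}{Henry David Thoreau\\ \textit{Walden}}

Free information cannot hurt a person who decides alone. It can hurt a receiver who relies on an informed sender, because public news changes what the sender is willing to reveal. Whitmeyer (2020) \cite{whit} identifies classes of finite games in which this never happens, provided that the receiver's preferred equilibrium is played. In each class the game is \emph{simple}, meaning that the message does not enter her payoff. In addition, either there are at most two states, or there are at most two actions together with at most three states, at most two messages, or cheap talk.

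The original proof works through the forms that an equilibrium can take. With two states, it reduces the number of messages and then treats three patterns of mixing. With two actions, it first removes certain kinds of mixing. It then sorts types into four groups and posteriors into three when two messages are used, and it distinguishes five configurations when there are three states.

Is this classification needed? We show that it is not. The receiver can always ignore the sender, so her equilibrium value $V$ is at least her value $U$ from deciding alone. To prove that an affine function $\ell$ lies below $V$, we therefore need only look at beliefs where $\ell>U$. We read $\ell$ off the best equilibrium at the prior, in such a way that \emph{the inequality $\ell>U$ is itself enough to keep the receiver's strategy in equilibrium}. Taking expectations finishes the proof. Three choices of $\ell$, each checked in a few lines, cover the whole theorem.

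The argument also shows what matters about three states. In a simple two-action game with three states, one of the actions is uniquely optimal in at most one state. That property suffices, however many states and messages there are.

After a review of earlier work, Section \ref{model} sets up the model and Section \ref{positive} gives the proof. Section \ref{negative} reproves the negative results of \cite{whit}, using three games in which the prior is uniform and the harmful news says only whether one particular state has occurred. Section \ref{conclusion} closes the paper. The appendix holds routine technical points.

\subsection{Related Work}

That information benefits a lone decision maker goes back to Ramsey (1990) \cite{ramsey} and Blackwell (1953) \cite{blackwell}. Chen (2012) \cite{chen} shows that better public information can harm the receiver in cheap talk. Jain and Roy (2026) \cite{jain} design public information about the conflict of interest in a uniform-quadratic model. Whitmeyer (2019) \cite{elicit} shows that information is harmless in all simple two-action games if the receiver can commit to garbling the message, a power that she lacks here.

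The closest work is Whitmeyer (2020) \cite{whit}. Our Theorem \ref{main}, apart from condition iv, and our Theorem \ref{counter} are due to him (his Theorems 3.1 and 4.1 and Lemma 4.3), and his are the only earlier proofs that we know. We use none of his results, but we keep several of his ideas: bounding the value below by the pooling payoff, retaining the two extreme posteriors when there are two states, and carrying a two-message equilibrium to other beliefs. The equilibrium built in Lemma \ref{lone} generalizes his three-state equilibrium $S^\dagger$, in which one type mixes to leave the receiver indifferent. What we add is the affine bound, which lets these ideas be applied to an arbitrary equilibrium with no prior reduction, along with condition iv and the simpler examples.

The other ingredients are standard. Describing a strategy as a splitting of the prior follows Aumann and Maschler (1995) \cite{am} and Kamenica and Gentzkow (2011) \cite{kg}. Babichenko, Talgam-Cohen, Xu, and Zabarnyi (2023) \cite{btxz} re-split the prior while holding the receiver's strategy fixed, in order to bound the number of cheap talk messages. They also show that two messages suffice for the sender's optimum when there are two actions. The fact that a binary recommendation is obeyed exactly when it does as well as both constant actions appears, for instance, in Geffner (2026) \cite{geffner}.

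\section{The Model}\label{model}

We use the model of \cite{whit}. The sets of states $\Theta$, messages $M$, and actions $A$ are finite and nonempty. The sender (he) and the receiver (she) have payoffs $u_S,u_R\colon M\times A\times\Theta\to\R$ and a common prior $\mu_0\in\Delta(\Theta)$.

\textbf{Stage 1 (Public News):} Both players see the outcome of an experiment. This produces a random common belief $\mu$ with $\E\mu=\mu_0$.

\textbf{Stage 2 (Communication):} The sender learns the state $\theta$, his type, and draws a message from $\sigma_\theta\in\Delta(M)$. After message $m$, the receiver holds a belief $b_m\in\Delta(\Theta)$ and draws an action from $\rho_m\in\Delta(A)$.

These objects form a (perfect Bayesian) \emph{equilibrium} at $\mu$ if each type sends only messages that are best replies to $\rho$, each $\rho_m$ is optimal given $b_m$, and $b_m$ obeys Bayes' rule whenever $m$ has positive probability. Let $V(\mu)$ be the receiver's highest equilibrium payoff at $\mu$. It is well defined and measurable (Appendix \ref{existence}). Nothing below changes if off-path beliefs are confined to the support of $\mu$ (Appendix \ref{offpath}).

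\begin{definition}
The game is \emph{simple} if $u_R$ does not depend on $m$. It is \emph{cheap talk} if $u_S$ does not depend on $m$, and cheap talk has \emph{transparent motives} \cite{lr} if $u_S$ depends on $a$ alone.
\end{definition}

\begin{definition}
\emph{Information never hurts} the receiver if $\E V(\mu)\ge V(\mu_0)$ for every prior $\mu_0$ and every random belief $\mu$ with mean $\mu_0$. In particular, $V$ is then convex.
\end{definition}

For a simple game and a vector $x\in\R_+^\Theta$, write
\[
U(x)=\max_{a\in A}\sum_\theta x(\theta)\,u_R(a,\theta),
\]
and call a mixed action \emph{optimal at $x$} if it uses only maximizers. The function $U$ is convex and positively homogeneous. Since the receiver can ignore the message, $V\ge U$ on $\Delta(\Theta)$.

\section{When Information Never Hurts}\label{positive}

Here is the main result. Condition iv is the addition to Theorem 3.1 of \cite{whit}.

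\begin{theorem}\label{main}
In a finite simple game, information never hurts the receiver if
\begin{enumerate}
\item There are at most two states; or
\item There are at most two actions and
\begin{enumerate}[i.]
\item There are at most three states; or
\item There are at most two messages; or
\item Talk is cheap; or
\item Some action is uniquely optimal for the receiver in at most one state.
\end{enumerate}
\end{enumerate}
\end{theorem}

Fix $\mu_0$ and a receiver-optimal equilibrium $(\sigma,\rho,b)$ at $\mu_0$. Put $x_m(\theta)=\mu_0(\theta)\sigma_\theta(m)$, so that $V(\mu_0)=\sum_m U(x_m)$. If $V(\mu_0)=U(\mu_0)$, then Jensen's inequality gives $\E V(\mu)\ge\E U(\mu)\ge V(\mu_0)$. So assume that
\begin{equation}\label{useful}
V(\mu_0)>U(\mu_0),
\end{equation}
which requires at least two states, two messages, and two actions. We consider only beliefs $\mu$ that vanish wherever $\mu_0$ does, as the Stage 1 belief almost surely has this property.

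Call an affine function $\ell$ a \emph{floor} if
\[
\ell(\mu_0)\ge V(\mu_0),\qquad\text{and}\qquad V(\mu)\ge\ell(\mu)\ \text{ whenever }\ \ell(\mu)>U(\mu).
\]
Because $V\ge U$, a floor also satisfies $V(\mu)\ge\ell(\mu)$ when $\ell(\mu)\le U(\mu)$. Therefore
\[
\E V(\mu)\ \ge\ \E\ell(\mu)\ =\ \ell(\mu_0)\ \ge\ V(\mu_0),
\]
and all that we have to do is find a floor.

To bound $V(\mu)$ from below, we keep $\rho$ and distribute the mass of $\mu$ among the messages. Suppose that $\mu=\sum_m y_m$, with $y_m\in\R_+^\Theta$, and that
\begin{itemize}
\item[(S)] $y_m(\theta)>0$ only if $m$ is a best reply to $\rho$ for type $\theta$;
\item[(R)] $\rho_m$ is optimal at $y_m$ for every $m$.
\end{itemize}
Let type $\theta$ send $m$ with probability $y_m(\theta)/\mu(\theta)$. Types of probability zero keep their old strategies, unsent messages keep their old beliefs, and Bayes' rule gives the other beliefs. This is an equilibrium at $\mu$, and it pays the receiver $\sum_m U(y_m)$. In what follows, any $y_m$ left unspecified is zero.

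\begin{lemma}\label{twostates}
If there are two states, there is a floor.
\end{lemma}

\begin{proof}
The beliefs form a line segment. Let $\alpha$ and $\beta$ be the two outermost on-path posteriors of the fixed equilibrium, induced by messages $m$ and $m'$. They differ, by \eqref{useful}. Let $\ell$ be the affine function that agrees with $U$ at $\alpha$ and $\beta$. By convexity, $\ell\ge U$ between these points and $\ell\le U$ elsewhere. Averaging the first inequality over the on-path posteriors gives $\ell(\mu_0)\ge V(\mu_0)$.

If $\ell(\mu)>U(\mu)$, then $\mu=t\alpha+(1-t)\beta$ for some $t\in(0,1)$. Take $y_m=t\alpha$ and $y_{m'}=(1-t)\beta$. These are positive multiples of $x_m$ and $x_{m'}$, so (S) and (R) hold. The payoff is $tU(\alpha)+(1-t)U(\beta)=\ell(\mu)$.
\end{proof}

Now let $A=\{0,1\}$, and view $\rho_m$ as the probability of action $1$. Subtracting $u_R(0,\theta)$ from the receiver's payoff preserves the equilibria and shifts $U$ and $V$ by the same linear function. We may thus take $u_R(a,\theta)=a\,d(\theta)$, so that $U(x)=\max\{0,d\cdot x\}$. By \eqref{useful}, there are messages $m_1$ and $m_0$ with
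\[
d\cdot x_{m_1}>0>d\cdot x_{m_0},\qquad\text{and hence}\qquad \rho_{m_1}=1,\quad\rho_{m_0}=0.
\]
Let $M^+=\{m:\rho_m>0\}$ and $q(\theta)=\sigma_\theta(M^+)$. Since $d\cdot x_m\ge0$ on $M^+$ and $d\cdot x_m\le0$ off it,
\begin{equation}\label{value}
V(\mu_0)=\sum_{m\in M^+}d\cdot x_m=\sum_\theta\mu_0(\theta)q(\theta)d(\theta).
\end{equation}

\begin{lemma}\label{twomessages}
If there are two actions, and either there are two messages or talk is cheap, then $\ell(\mu)=\sum_\theta\mu(\theta)q(\theta)d(\theta)$ is a floor.
\end{lemma}

\begin{proof}
By \eqref{value}, $\ell(\mu_0)=V(\mu_0)$. Take $y_{m_1}(\theta)=\mu(\theta)q(\theta)$ and $y_{m_0}=\mu-y_{m_1}$. The inequality $\ell(\mu)>U(\mu)=\max\{0,d\cdot\mu\}$ says precisely that $d\cdot y_{m_1}>0>d\cdot y_{m_0}$. It therefore gives (R), with payoff $\ell(\mu)$.

With two messages, the sender is still playing $\sigma$, so (S) holds. With cheap talk, $m_1$ and $m_0$ let him obtain either action for sure. A type who strictly prefers action $1$ thus has $q(\theta)=1$, a type who strictly prefers action $0$ has $q(\theta)=0$, and any other type is indifferent among all messages. Again (S) holds.
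\end{proof}

Two actions cannot each be uniquely optimal in two of only three states, so condition i implies condition iv. Under condition iv, label the actions so that $d$ is positive in at most one state. Since $d\cdot x_{m_1}>0$, there is such a state $\theta^*$, and that type sends $m_1$ with positive probability. Scale $d$ so that $d(\theta^*)=1$. We use the same function as before, with $q(\theta^*)$ raised to one.

\begin{lemma}\label{lone}
If there are two actions, $d(\theta^*)=1$, and $d\le0$ in all other states, then $\ell(\mu)=\mu(\theta^*)+\sum_{\theta\ne\theta^*}\mu(\theta)q(\theta)d(\theta)$ is a floor.
\end{lemma}

\begin{proof}
By \eqref{value}, $\ell(\mu_0)\ge V(\mu_0)$. Suppose that $\ell(\mu)>U(\mu)$, so that $\ell(\mu)>0$. Each type $\theta\ne\theta^*$ keeps his strategy: $y_m(\theta)=\mu(\theta)\sigma_\theta(m)$. On each $m\in M^+$, place just enough of type $\theta^*$ to make the receiver indifferent, namely the mass
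\[
c_m=-\sum_{\theta\ne\theta^*}\mu(\theta)\sigma_\theta(m)d(\theta)\ \ge\ 0.
\]
What remains of that type is $\mu(\theta^*)-\sum_{m\in M^+}c_m=\ell(\mu)>0$. Add it to $m_1$. Then $d\cdot y_m$ equals $\ell(\mu)$ at $m_1$, vanishes on the rest of $M^+$, and is at most zero off $M^+$. So (R) holds, with payoff $\ell(\mu)$.

For (S), it remains to check that $\theta^*$ is willing to send each $m\in M^+$ with $c_m>0$. For such an $m$, some type with $d(\theta)<0$ has $\mu(\theta)\sigma_\theta(m)>0$, and hence $x_m(\theta)>0$. As $d\cdot x_m\ge0$, this forces $x_m(\theta^*)>0$. Thus $\theta^*$ was already sending $m$.
\end{proof}

This proves Theorem \ref{main}.

\section{When Information Can Hurt}\label{negative}

We turn to the limits of the result, which are the subject of Theorem 4.1 of \cite{whit}.

\begin{theorem}\label{counter}
In each of the following classes, and for any finite sizes in the stated ranges, there are a game, a full-support prior, and an experiment with $\E V(\mu)<V(\mu_0)$:
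\begin{enumerate}
\item Simple games with two actions, at least four states, and at least three messages;
\item Simple cheap talk games with transparent motives, at least three states, at least three actions, and at least two messages;
\item Games that are not simple, with at least two states, two actions, and two messages.
\end{enumerate}
\end{theorem}

The next three lemmas treat the smallest sizes, and Appendix \ref{padding} enlarges them. The prior is uniform in each. As in the corresponding example of \cite{whit}, the first game has two types with a dominant message, and the news causes communication to collapse.

\begin{lemma}\label{four}
Information can hurt in a simple game with four states, three messages, and two actions.
\end{lemma}

\begin{proof}
The receiver chooses $a\in\{0,1\}$ and gets $a\,d(\theta)$. The table gives $d$ and the sender's payoff from each message.
\[
\begin{array}{c|c|ccc}
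\theta & d(\theta) & m_1 & m_2 & m_3\\ \hline
1 & 2 & 1 & -1 & 3a\\
2 & -2 & -1 & 2 & 3a\\
3 & 1 & -1 & -1 & 3a\\
4 & -1 & -1 & -1 & 3a
\end{array}
\]
At the uniform prior, it is an equilibrium for the four types to send $m_1,m_2,m_3,m_3$ and for the receiver to choose $1$ only after $m_1$. So $V(\mu_0)\ge1/2$.

Announce whether $\theta=4$. If so, the receiver gets $0$. If not, take any equilibrium. Type $3$ sends $m_3$, and if type $2$ is willing to send $m_3$ then type $1$ strictly prefers it. Hence $2\sigma_1(m_3)-2\sigma_2(m_3)+\sigma_3(m_3)>0$, and $m_3$ is answered by action $1$. But then every type sends $m_3$, and the receiver gets $1/3$. Thus $\E V(\mu)=1/4$.
\end{proof}

The second game keeps the sender's preferences from Lemma 4.3 of \cite{whit}. We change the receiver's payoffs and the experiment so that no optimization is needed.

\begin{lemma}\label{three}
Information can hurt in a simple cheap talk game with transparent motives, three states, three actions, and any number of messages greater than one.
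\end{lemma}

\begin{proof}
The payoffs are as follows.
\[
\begin{array}{c|c|ccc}
 & u_S & u_R(\cdot,1) & u_R(\cdot,2) & u_R(\cdot,3)\\ \hline
a_1 & 0 & 2 & 0 & 0\\
a_2 & 1 & 1 & 1 & 0\\
a_3 & 1 & 0 & 0 & 2
\end{array}
\]
At the uniform prior, let types $1$ and $2$ send one message, answered by $a_2$. Let type $3$ send a different one, and let all messages but the first be attributed to him and answered by $a_3$. This is an equilibrium, so $V(\mu_0)\ge4/3$.

Announce whether $\theta=2$. If so, the receiver gets $1$. If not, she never chooses $a_2$ on path: $a_1$ is better when state $1$ is possible, and $a_3$ is better otherwise. All messages sent give the sender the same payoff, so they induce the same lottery over $a_1$ and $a_3$. The action is then independent of the state, and the receiver again gets $1$. Thus $\E V(\mu)=1$.
\end{proof}

\begin{lemma}\label{nonsimple}
Information can hurt in a game that is not simple and has two states, two messages, and two actions.
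\end{lemma}

\begin{proof}
The sender chooses In or Out, and the receiver guesses the state. The payoffs $(u_S,u_R)$ are $(1,0)$ after Out. After In, they are $(0,1)$ if the guess is right and $(2,0)$ if it is wrong. At the uniform prior, it is an equilibrium for both types to choose In and for the receiver to toss a fair coin. So $V(\mu_0)\ge1/2$.

Announce the state. If In were then sent with positive probability, the guess following it would be right, and the sender would prefer Out. So he chooses Out, and $\E V(\mu)=0$.
\end{proof}

The first game also shows that condition iv is the weakest possible condition on a two-action receiver alone.

\begin{corollary}
Fix a finite $\Theta$, two actions, and a receiver payoff $u_R(a,\theta)$. Information never hurts for all finite message sets and all sender payoffs if and only if some action is uniquely optimal in at most one state.
\end{corollary}

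\begin{proof}
Sufficiency is part of Theorem \ref{main}. If the condition fails, $d$ is positive in two states, say $1$ and $3$, and negative in two others, say $2$ and $4$. Choose a prior supported on these four states for which the products $\mu_0(\theta)d(\theta)$ are proportional to $(2,-2,1,-1)$. Use the sender of Lemma \ref{four}, giving any further types the payoffs of type $4$. That proof involves $\mu_0$ and $d$ only through these products, so the announcement again costs the receiver at least half of her positive value.
\end{proof}

\section{Conclusion}\label{conclusion}

The cases of Theorem \ref{main} hold for a common reason. The best equilibrium at the prior yields an affine function that is at least the receiver's payoff there. After any news, she can match that function either by ignoring the sender or in an equilibrium in which her strategy is unchanged. The argument selects her preferred equilibrium at every belief, and it makes no claim about other selections or about the sender's welfare.

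\appendix
\section{Routine Proofs}

\subsection{Existence of a Receiver-Optimal Equilibrium}\label{existence}

Every finite extensive game with perfect recall has a sequential equilibrium (Kreps and Wilson 1982 \cite{kw}). This gives an equilibrium at each full-support $\mu$. Write Bayes' rule as
\[
b_m(\theta)\sum_{\theta'}\mu(\theta')\sigma_{\theta'}(m)=\mu(\theta)\sigma_\theta(m).
\]
All the equilibrium conditions are then closed, so they define a compact set of tuples $(\mu,\sigma,\rho,b)$. It follows that equilibria exist at every $\mu$, that the maximum defining $V$ is attained, and that $V$ is upper semicontinuous and hence measurable.

\subsection{Off-Path Beliefs}\label{offpath}

Suppose that each $b_m$ must be supported within the support of $\mu$. Appendix \ref{existence} then applies on the relative interior of each face of $\Delta(\Theta)$, and $V\ge U$ still holds. Every equilibrium built in Section \ref{positive} pays strictly more than $U(\mu)$. With two states, $\mu$ must therefore have full support, and the restriction is empty. With two actions, $d$ must take both signs on the support of $\mu$. Some belief on that support then makes the receiver indifferent, and it justifies $\rho_m$ after every unsent message. In Section \ref{negative}, the equilibria at the prior satisfy the restriction, and the bounds after the announcement use only on-path beliefs.

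\subsection{Theorem \ref{counter} Proof}\label{padding}

Start from the game in Lemma \ref{four}, \ref{three}, or \ref{nonsimple}. To add states, split one state into copies that have identical payoffs, share its probability equally, and are treated alike by the experiment. To add actions, duplicate an action. The equilibrium at the prior survives, with all copies of a type behaving alike. Conversely, merging the copies turns any equilibrium of the larger game into one of the original game with the same receiver payoff. So the bounds after the announcement survive too.

Lemma \ref{three} already allows any number of messages above one. In the other two games, add messages that pay every type $-2$ whatever the action, and that give the receiver the same payoffs as some existing message. They are never sent, so they do not affect her equilibrium payoffs. \qed

\end{document}
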